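\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Optimality Proof for On-Off Control of\\ Discrete Event Systems with Real-Time Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Miao, Xu, and Jiang on off-line ON-OFF control. A server must finish each task within $d$ seconds of its arrival, and it pays for serving, for idling, and for waking up. The theorem says that a dynamic program with two values per task returns the minimum cost. We classify controls by a single number, the idle time in the first active period. This number gives a lower bound for every feasible control, the best such bound is attained, and the dynamic program results from splitting the minimization in two. No exchange argument or normal form for optimal controls is needed. The proof applies to any set of consecutive tasks, so the decomposition into super active periods is also unnecessary.
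\end{abstract}

\section{Introduction}

Many Discrete Event Systems (DESs), such as radios and processors, save energy by switching off between tasks. Switching on again has a price, and deadlines limit how long the system can stay off. Miao, Xu, and Jiang \cite{MXJ} study this trade-off for identical tasks with a common relative deadline. Their main result, Theorem 1 of \cite{MXJ}, is that a Dynamic Programming (DP) recursion solves the off-line problem exactly.

Their proof first describes an optimal sample path. Five lemmas establish feasibility, show that an active period should start late, find its starting time by a case analysis, and separate tasks that are far apart. An induction then compares sleeping with staying awake whenever the queue empties. We ask: \emph{can the recursion be justified without first describing an optimal sample path?}

It can, by the following observation. Suppose the system wakes up by time $t$ and idles for a total of $\theta$ seconds before it next sleeps. If each task takes $\beta$ seconds, then this active period cannot reach a task that has $m$ tasks ahead of it and arrives after $t+\theta+m\beta$. The first such task and its successors must be paid for separately.

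The contribution has two parts: \textit{(i)} we turn this observation into an exact formula for the optimal cost, and \textit{(ii)} we read the recursion of \cite{MXJ} off that formula. The theorem and the algorithm belong to \cite{MXJ}; only the proof is offered as new. It uses no outside result. The on-line results of \cite{MXJ} are separate from the theorem and are not treated here.

Section \ref{Sec_related} reviews related work, Section \ref{Sec_model} sets up the problem, Section \ref{Sec_offline} states the results, and Section \ref{Sec_conclusions} concludes. The proofs are in the appendix.

\section{Related Work}
\label{Sec_related}

Two bodies of work bear on this paper. The first is sample path analysis of DESs with deadlines, represented by \cite{MMC} for adjustable service rates and by \cite{MXJ} for ON-OFF control. The wake-up rule and the distinction between starting and following tasks are taken from \cite{MXJ}. In that paper, the late-start lemma compares two schedules of a single active period with a fixed set of tasks, and the induction takes for granted that sleeping with a backlog does not help. Our proof needs neither step, because its lower bound holds for every feasible control.

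The second is power-down scheduling. Baptiste, Chrobak, and D\"urr \cite{BCD} solve the preemptive single-processor problem with arbitrary deadlines in $O(N^5)$ time for $N$ tasks. Angel, Bampis, and Chau \cite{ABC} obtain $O(N^2)$ when deadlines are agreeable, that is, ordered like the arrivals. A common relative deadline is agreeable, so efficient algorithms for the present problem predate \cite{MXJ}. Benedikt et al.\ \cite{Benedikt} treat a fixed task order and a concave idle cost by reducing to schedules in block form and then finding a shortest path. We did not have the full texts of \cite{ABC,Benedikt} at hand and make no detailed comparison with their proofs.

The closest argument we have examined outside \cite{MXJ} is that of Bampis et al.\ \cite{BDKM}, for the harder problem with agreeable deadlines and adjustable speed. They also cut a schedule at its first shutdown, and their prefixes and suffixes correspond to the busy periods that begin at our times $s_i$ and $a_i$. They start from a canonical optimal schedule due to \cite{ISG} and shift jobs to determine the shape of its blocks. Antoniadis, Kumar, and Kumar \cite{AKK} give a short DP with a similar two-way choice, but for a relaxation whose solutions need not be feasible. Our proof differs from these in obtaining an exact bound from the idle time alone, with no task ever moved.

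Two of our ingredients are classical: recursion on the first segment of a plan, as in lot sizing \cite{WW}, and Lindley's recursion for a single-server queue \cite{Lindley}.

\section{System Model and Problem Formulation}
\label{Sec_model}

The model is that of \cite{MXJ}. Tasks $1,\ldots,N$ arrive at known times $0\le a_1\le\cdots\le a_N$. Task $j$ has deadline $d_j=a_j+d$ and needs $B$ operations. The system works at rate $R$ when it is ON, so a task takes $\beta=B/R>0$ seconds.

\begin{definition}
A \textbf{control} is a finite sequence of times $t_{1,1}<t_{1,2}<\cdots<t_{\alpha,1}<t_{\alpha,2}$. The system is ON during the \textbf{Active Periods (APs)} $[t_{h,1},t_{h,2})$ and OFF otherwise. Within an AP it is \textbf{busy} while it serves a task and \textbf{idle} the rest of the time.
\end{definition}

Let $r(t)=R$ during the APs and $r(t)=0$ elsewhere. In problem $Q(i,n)$, only tasks $i,\ldots,n$ are present, and they are served in this order. With $x_{i-1}=0$, the departure time $x_j$ is the earliest time such that
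\begin{equation*}
\int_{\max(a_j,x_{j-1})}^{x_j} r(t)\,dt=B .
\end{equation*}
A control is \emph{feasible} if every task departs and $x_j\le d_j$ for all $j$. It may sleep while tasks are waiting, even in the middle of a task. The goal is to minimize
\begin{equation*}
J=\alpha C_W+C_B\cdot(\text{total busy time})+C_I\cdot(\text{total idle time})
\end{equation*}
over feasible controls, where $C_W,C_B,C_I\ge0$.\footnote{An index formula for the busy time of an AP also appears in \cite{MXJ}. We follow that paper's definition of it as the time spent serving tasks, which is what its recursion and proofs use.}

\begin{assumption}
\label{A_rate}
Every half-open interval of length $d$ contains at most $M=\lfloor d/\beta\rfloor$ arrivals. Hence $M\ge1$, and $a_{j+M}\ge a_j+d$ whenever $j+M\le N$.
\end{assumption}

Reading the assumption with closed intervals only makes it stronger, so that case is covered as well.

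From now on, fix any $1\le k\le n\le N$, and let $i\in\{k,\ldots,n\}$. Let $J_i^*$ be the infimum of the cost in $Q(i,n)$, and set $J_{n+1}^*=0$. In the terminology of \cite{MXJ}, task $i$ is a \emph{starting} task in $Q(i,n)$, which is also written $Q^S(i,n)$. It is a \emph{following} task in the variant $Q^F(i,n)$, where the first AP begins at $a_i$ and its wake-up is not charged.

\section{Off-line Control}
\label{Sec_offline}

We begin with the wake-up time used by the algorithm. With $\delta_j=(j-i)\beta-(a_j-a_i)$, so that $\delta_i=0$, the rule of \cite{MXJ} is
\begin{equation}
\label{E_rule}
s_i=d_i-\beta-\max\{\delta_j:\ j=i,\ \text{or}\ i<j\le n\ \text{and}\ a_j<d_i-\beta\}.
\end{equation}
This formula merges the cases of Lemmas 3 and 4 there, and we take it simply as a definition.

\begin{lemma}
\label{L_start}
Under Assumption \ref{A_rate},
\begin{equation}
\label{E_start}
a_i\le s_i=\min_{i\le j\le n}\{d_j-(j-i+1)\beta\}.
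\end{equation}
\end{lemma}

Lemma \ref{L_start} shows that every feasible control of $Q(i,n)$ wakes up by time $s_i$, since it must serve $j-i+1$ tasks by time $d_j$.

Next, we consider how far one AP can reach. For $t\ge a_i$, define
\begin{equation}
\label{E_ell}
\ell_i(t)=\min\{l:\ i<l\le n,\ t+(l-i)\beta<a_l\},
\end{equation}
with $\ell_i(t)=n+1$ if there is no such $l$. This is the first task that would find the queue empty if service began at time $t$. Now allow $\theta$ seconds of idling, and put
\begin{equation}
\label{E_Phi}
\Phi_i(t)=\min_{\theta\ge0}\Big\{\theta C_I+\big(\ell_i(t+\theta)-i\big)\beta C_B+J^*_{\ell_i(t+\theta)}\Big\}.
\end{equation}
The minimum exists because $\ell_i$ is a nondecreasing, right-continuous step function with finitely many steps, and on each step the smallest $\theta$ is best.

\begin{lemma}
\label{L_first}
Let $a_i\le t\le s_i$.
\begin{itemize}
\item[(a)] Every feasible control of $Q(i,n)$ that first wakes up at or before $t$ costs at least $C_W+\Phi_i(t)$.
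\item[(b)] Some feasible control that first wakes up at $t$ has exactly this cost.
\end{itemize}
In particular, $J_i^*=C_W+\Phi_i(s_i)$, and an optimal control first wakes up at $s_i$.
\end{lemma}

Lemma \ref{L_first} settles both when to wake up and when to sleep. It remains to recognize the DP of \cite{MXJ} as a way of evaluating (\ref{E_Phi}). That DP computes, for $i=n,n-1,\ldots,k$,
\begin{equation}
\label{E_DP}
J_i^S=C_W+U_i(s_i),\qquad J_i^F=U_i(a_i),
\end{equation}
where, writing $l=\ell_i(t)$ and, if $l\le n$, $g=a_l-t-(l-i)\beta$,
\begin{equation}
\label{E_U}
U_i(t)=(l-i)\beta C_B+
\begin{cases}
0, & l=n+1,\\
\min\{J_l^S,\ gC_I+J_l^F\}, & l\le n.
\end{cases}
\end{equation}
Taking $t=s_i$ gives equations (2)--(5) of \cite{MXJ}, and taking $t=a_i$ gives equations (6)--(9), with their index $i-1$ renamed $i$. The case $l=n+1$ gives their initial values and their single-AP case.

A control is recovered by tracing the minima from $J_k^S$. The system first wakes up at $s_k$. Where $J_l^S$ is chosen, it sleeps when task $l-1$ departs and wakes up at $s_l$. Where $J_l^F$ is chosen, it stays ON until $a_l$. It finally sleeps when task $n$ departs.

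\begin{theorem}
\label{T_main}
Under Assumption \ref{A_rate}, the minimum cost of $Q(k,n)$ equals $J_k^S$, and the traced control attains it. Moreover, for $k\le i\le n$, the minimum costs of $Q^S(i,n)$ and $Q^F(i,n)$ are $J_i^S$ and $J_i^F$.
\end{theorem}

In \cite{MXJ}, the theorem is stated for super active periods, the sets of consecutive tasks obtained by cutting wherever $d_j+C_W/C_I<a_{j+1}$. Theorem \ref{T_main} includes these. It also allows $k=1$ and $n=N$, so the whole problem can be solved without cutting.

To illustrate, take the three-task example of \cite{MXJ}: the arrivals are $0$, $19$, and $29$, with $d=C_W=10$ and $\beta=C_B=C_I=1$. Then $(s_1,s_2,s_3)=(9,28,38)$, $J_3^*=11$, and $J_2^*=12$. The function $\ell_1(9+\theta)$ first takes the values $2$, $3$, and $4$ at $\theta=0$, $9$, and $18$. Lemma \ref{L_first} gives
\begin{equation*}
J_1^*=10+\min\{0+1+12,\ \ 9+2+11,\ \ 18+3+0\}=23,
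\end{equation*}
so the system should sleep after task $1$, as found in \cite{MXJ}.

\section{Conclusions}
\label{Sec_conclusions}

We have reproved the off-line optimality theorem of \cite{MXJ} from one identity for the wake-up time and one pair of matching bounds for the first AP. The idle time of that AP limits the tasks it can reach, and the two branches of the DP correspond to two ranges of this idle time. Assumption \ref{A_rate} and the common relative deadline enter only through Lemma \ref{L_start}.

\appendix
\begin{center}
APPENDIX
\end{center}

\textbf{Proof of Lemma \ref{L_start}:} Let $z$ be the smallest index that maximizes $\delta_j$ over all of $i\le j\le n$. Since
\begin{equation*}
d_j-(j-i+1)\beta=d_i-\beta-\delta_j,
\end{equation*}
the minimum in (\ref{E_start}) equals $d_i-\beta-\delta_z$. If $z\ge i+M$, Assumption \ref{A_rate} gives $\delta_{z-M}\ge\delta_z+d-M\beta\ge\delta_z$, contrary to the choice of $z$. Hence $(z-i)\beta\le d-\beta$, that is,
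\begin{equation}
\label{E_z}
\delta_z\le d_i-\beta-a_z .
\end{equation}
If $z\ne i$, then $\delta_z>\delta_i=0$, and (\ref{E_z}) gives $a_z<d_i-\beta$. So $z$ is always among the indices in (\ref{E_rule}), and $s_i=d_i-\beta-\delta_z$. By (\ref{E_z}) again, $s_i\ge a_z\ge a_i$. $\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{L_first}:} We use backward induction on $i$, assuming the lemma for all larger indices up to $n$.

\emph{Part (a).} Take a feasible control that first wakes up at $p\le t$. Let $\theta$ be the total idle time in its first AP, and let $l=\ell_i(t+\theta)$. It suffices to show that the control costs at least
\begin{equation}
\label{E_bound}
C_W+\theta C_I+(l-i)\beta C_B+J_l^* .
\end{equation}
This is immediate if $l=n+1$. Otherwise, let $\tau\ge a_l$ be the time at which the service of task $l$ begins. The busy time before $\tau$ is exactly $(l-i)\beta$. If $\tau$ were in the first AP, the system would be ON throughout $[p,\tau)$, and (\ref{E_ell}) would give
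\begin{equation*}
\tau\le p+\theta+(l-i)\beta\le t+\theta+(l-i)\beta<a_l ,
\end{equation*}
which is impossible. So $\tau$ lies in a later AP.

Now discard all ON time before $\tau$. What remains serves tasks $l,\ldots,n$ exactly as before. It is therefore feasible for $Q(l,n)$ and costs at least $J_l^*$, counting the wake-up of the AP that contains $\tau$. The discarded cost includes the first wake-up, $\theta$ seconds of idling, and $(l-i)\beta$ seconds of service. This proves the bound (\ref{E_bound}).

\emph{Part (b).} Let $\theta$ attain the minimum in (\ref{E_Phi}), and let $l=\ell_i(t+\theta)$. Wake up at $t$ and stay ON until task $l-1$ departs. Then $x_i=t+\beta$ and $x_j=\max(a_j,x_{j-1})+\beta$ for $i<j<l$. Thus, for $i\le j<l$, the time $x_j$ is the largest of the numbers
\begin{equation}
\label{E_departure}
t+(j-i+1)\beta\qquad\text{and}\qquad a_h+(j-h+1)\beta,\quad i<h\le j .
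\end{equation}
Since $t\le s_i$ and $a_h\le s_h$, Lemma \ref{L_start} shows that each of these is at most $d_j$. So tasks $i,\ldots,l-1$ meet their deadlines.

By the choice of $l$, we have $a_h\le t+\theta+(h-i)\beta$ for $i<h<l$. Substituting in (\ref{E_departure}) gives
\begin{equation*}
x_{l-1}\le t+\theta+(l-i)\beta .
\end{equation*}
The AP therefore idles for at most $\theta$ seconds, and if $l\le n$, it ends strictly before $a_l$. In that case, append an optimal control of $Q(l,n)$ that first wakes up at $s_l\ge a_l$, which exists by induction. The resulting control is feasible and costs at most (\ref{E_bound}), which is $C_W+\Phi_i(t)$. By part (a), equality holds.

Every feasible control wakes up by $s_i$, so the last statement of the lemma is the case $t=s_i$. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{T_main}:} By Lemma \ref{L_first}, the minimum costs of $Q^S(i,n)$ and $Q^F(i,n)$ are $C_W+\Phi_i(s_i)$ and $\Phi_i(a_i)$. In view of (\ref{E_DP}), it suffices to prove $\Phi_i(t)=U_i(t)$ for $t\ge a_i$. We use backward induction on $i$. Let $l=\ell_i(t)$.

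If $l=n+1$, then $\ell_i(t+\theta)=n+1$ for all $\theta\ge0$, and both sides equal $(l-i)\beta C_B$. Otherwise, split the minimum in (\ref{E_Phi}) at $g=a_l-t-(l-i)\beta>0$.

\emph{Case 1:} $0\le\theta<g$. Here $\ell_i(t+\theta)=l$, so $\theta=0$ is best and gives $(l-i)\beta C_B+J_l^*$.

\emph{Case 2:} $\theta=g+\theta'$ with $\theta'\ge0$. No index up to $l$ satisfies the inequality in (\ref{E_ell}) at time $t+\theta$. For $j>l$, we have $t+\theta+(j-i)\beta=a_l+\theta'+(j-l)\beta$. Hence $\ell_i(t+\theta)=\ell_l(a_l+\theta')$, and minimizing over $\theta'$ gives $(l-i)\beta C_B+gC_I+\Phi_l(a_l)$.

By induction, $J_l^*=C_W+\Phi_l(s_l)=J_l^S$ and $\Phi_l(a_l)=J_l^F$. The two cases are thus the two branches of (\ref{E_U}), and $\Phi_i(t)=U_i(t)$.

Finally, choosing $J_l^S$ in the trace selects Case 1, while choosing $J_l^F$ adds $g$ to $\theta$ and continues from $\Phi_l(a_l)$. For each AP, the trace therefore finds a minimizing $\theta$ in (\ref{E_Phi}), and it outputs the optimal control built in the proof of Lemma \ref{L_first}(b). $\blacksquare$

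\end{document}
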